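# Nested Proximal Descent for Nonconvex Nonsmooth Functions with a Fixed Number of Unknown Smooth Convex Pieces: Almost Optimal Global Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a continuous function that equals, at every point, one of $N$ convex functions with $L$-Lipschitz gradients. Its kinks may be convex or concave. An oracle returns a value and one gradient without saying which piece was used. For every fixed $N$ and $\eta>0$, we give a deterministic method that finds an $\epsilon$-stationary point of Goldstein type in $O((1+\sqrt{L\Delta}/\epsilon)^{1+\eta})$ oracle calls, up to logarithmic factors, where $\Delta$ is the initial gap. The bound is global and independent of the dimension. Apart from $\eta$, its exponent is optimal already for one smooth convex function. Its constant is doubly exponential in $N$.

The same scheme gives two further results, with constants singly exponential in $N$. It almost attains Nesterov's rate when the loss is a finite minimum of smooth convex functions and the regularizer is a finite minimum of convex functions accessed through its proximal mapping. It also attains $O(\epsilon^{-7/4-\eta})$ for a minimum of $N$ nonconvex functions with Lipschitz gradients and Hessians. No Kurdyka–Łojasiewicz (KŁ) property or nondegeneracy condition is used.

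## 1 INTRODUCTION

We consider the problem
$$\min_{x\in\mathbb R^d}F(x),$$
where $F$ is nonconvex and nonsmooth but is assembled from finitely many well-behaved pieces.

Yang and Li (2023) proposed using such structure, in place of the KŁ property, to analyze accelerated methods. For a smooth convex loss with a separable piecewise convex regularizer, their method PPGD has a local rate $O(1/k^2)$ from some finite iteration $k_0$ onward. PPGD projects onto the current piece and minimizes a surrogate built from that piece, so it must be given the pieces. Its analysis begins once the iterates have stopped changing pieces.

This leaves a basic question. Is acceleration a property of piecewise convex functions themselves, or does it depend on knowing the pieces and settling on one? We show that, for a fixed number of pieces, almost full acceleration is possible from the starting point with the pieces hidden.

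**Definition 1.1.** A function $F:\mathbb R^d\to\mathbb R$ is a *continuous selection* of $g_1,\dots,g_N$ if it is continuous and $F(x)\in\{g_1(x),\dots,g_N(x)\}$ for every $x$. The piece $g_i$ is *active* at $x$ if $g_i(x)=F(x)$.

**Example 1.2.** Any function obtained from smooth convex functions by finitely many sums, maxima and minima is a continuous selection of smooth convex functions. Examples are the median of several convex losses, a sum of truncated losses, and an exact penalty for a disjunction of smooth convex constraints. Such functions need not be weakly convex. Definition 1.1 does not require a formula of this kind.

### 1.1 Main Assumption

**Assumption 1.** We are given $x^{(0)}$ and $\Delta>0$ with $F(x^{(0)})-\inf F\le\Delta$. One of the following holds, with $L$, $N$ and, in case (c), $M$ known.

**(a) Arbitrary kinks.** $F$ is a continuous selection of $N$ convex $L$-smooth functions on $\mathbb R^d$. It is $G$-Lipschitz on every ball of radius $\sqrt{\Delta/L}$ centered in $\{F\le F(x^{(0)})\}$. At $x$, the oracle returns $F(x)$ and $F'(x)=\nabla g_i(x)$ for some active $i$.

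**(b) Composite form.** $F=g+h$. Here $g=\min_{i\le N_1}g_i$ with each $g_i$ convex and $L$-smooth, and $h=\min_{k\le N_2}h_k$ is lower semicontinuous with each $h_k$ proper and convex. We put $N=N_1N_2$. The oracle returns values of $g$ and $h$, the gradient $g'(x)$ of an active $g_i$, and, for $s>0$, a point of
$$\operatorname{prox}_{sh}(y)=\arg\min_u\{h(u)+\|u-y\|^2/(2s)\}.$$

**(c) Nonconvex pieces with concave kinks.** $F=\min_{i\le N}g_i$, where each $g_i$ is $L$-smooth and has an $M$-Lipschitz Hessian. The oracle is as in (a).

The oracle never reveals the index of a piece.

Case (b) contains the problems of Yang and Li. Take $N_1=1$, and let each $h_k$ equal $h$ on one product of convexity intervals and $+\infty$ elsewhere. Their endpoint conditions are not needed. For those regularizers $N$ is exponential in $d$, so our bound is then not dimension-free.

### 1.2 Main Results and Contributions

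We introduce Nested Proximal Descent (NPD). The following bounds hold for every fixed $N$ and $\eta>0$, up to logarithmic factors.

1. Under Assumption 1(a), NPD finds a point of Goldstein-type stationarity $\epsilon$ in $O((1+\sqrt{L\Delta}/\epsilon)^{1+\eta})$ calls (Theorem 4.6). The Goldstein radius and $G$ enter only through logarithms.
2. Under Assumption 1(b), the same bound holds for proximal stationarity (Theorem 4.7). In both cases, $O((1+\sqrt{LD^2/\epsilon})^{1+\eta})$ calls suffice to come within $\epsilon$ of the best value that the output's convex model attains within distance $D$ of $x^{(0)}$. This is a global counterpart of the guarantee of PPGD, with exponent arbitrarily close to that of $1/k^2$.
3. Under Assumption 1(c), $O(\epsilon^{-7/4-\eta})$ calls give a point whose returned gradient has norm at most $\epsilon$ (Theorem 4.8). Yang and Li point out that nonsmoothness obstructs the argument of Jin et al. (2018). For finite minima, the rate nevertheless almost survives.

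Apart from $\eta$, the stationarity exponents cannot be improved. Deterministic methods need $\sqrt{L\Delta}/(4\epsilon)$ calls on convex quadratics (Carmon et al., 2021, Theorem 1). They need order $\epsilon^{-7/4}$ calls on functions with Lipschitz gradient and Hessian (Zhou, 2026).

The closest work on hidden pieces assumes global convexity or weak convexity. Zhang and Sra (2025) recover unaccelerated smooth rates in those two settings. Lin and Zhang (2026) obtain acceleration for convex objectives. Both have polynomial dependence on the number of pieces, which is much better than ours, but neither covers concave kinks.

For general Lipschitz functions, randomized methods reach Goldstein stationarity with radius $r$ in $\tilde O(r^{-1}\epsilon^{-3})$ calls (Zhang et al., 2020; Davis et al., 2022). Deterministic dimension-free bounds are impossible for that class (Jordan et al., 2023). Kong and Lewis (2024) obtain a deterministic $O(\epsilon^{-5})$ bound, with $r=\epsilon$, for differences of convex functions. The accelerated proximal methods of Li and Lin (2015) have nonconvex rates governed by a KŁ exponent.

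NPD uses several established ideas:

- estimate sequences (Nesterov, 2004) and accelerated proximal point methods (Güler, 1992; Lin et al., 2015);
- a decreasing Hamiltonian (Jin et al., 2018);
- a search along the momentum direction (Hinder et al., 2020);
- reading slow progress as a certificate of nonconvexity (Carmon et al., 2017);
- bundle null steps (Mifflin, 1977), with a pigeonhole argument on pieces as in Zhang and Sra (2025).

The new ingredient is that a failure of acceleration at one scale removes a piece from entire subproblems at smaller scales.

### 1.3 Notations

All norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The Fréchet subdifferential is $\hat\partial$. The letter $q$ denotes a finite sum of terms $\frac c2\|\cdot-y\|^2$ with $c\ge0$, and its *curvature* is the sum of the coefficients $c$. We write $F_q=F+q$. The constant $C_\eta$ depends only on $\eta$ and may change between occurrences.

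## 2 Roadmap to Fast Convergence by NPD

NPD has levels $0,\dots,J$. A call at level $j$ acts like a gradient step of size $\lambda_j=\lambda_0B^{2j}$, where $B$ is a large constant. It runs an accelerated proximal point method whose subproblems are solved at level $j-1$. On a convex function, about $B$ such calls would suffice.

On a nonconvex function, many more calls may be needed. We show that each extra call comes with a previously computed affine function that lies strictly above the objective on the subproblem's whole sublevel set. That affine function is a minorant of one of finitely many convex models. Hence that model cannot be used anywhere inside the extra call, although the algorithm does not know which model it is.

With $n$ models, a path in the recursion tree therefore contains fewer than $n$ extra calls. Nonconvexity thus costs a factor $B^{O(n)}$ in total, and the number of leaves is roughly $B^JB^{O(n)}$.

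## 3 ALGORITHMS

Fix an integer $B\ge32$ and put
$$\theta=\frac1{8B},\qquad \mu=16\theta^2,\qquad \tau=\frac{\theta^2}{64},\qquad \kappa=16\tau,\qquad \lambda_j=\frac{\tau B^{2j}}L .$$

**Definition 3.1.** A *task* is a triple $(q,x,\delta)$, with finite *value* $F_q(x)$ and *threshold* $\delta>0$. A *record* is a triple $R=(z,\ell,e)$, where $\ell$ is affine and $e\ge\max\{0,F(z)-\ell(z)\}$. Its *residual* is
$$\rho_q(R)=\big(\|\nabla(\ell+q)(z)\|^2+2e/\lambda_0\big)^{1/2}.$$
The record *solves the task at level $j$* if $F_q(z)\le F_q(x)$ and
$$F_q(z)<F_q(x)-\delta\qquad\text{or}\qquad\lambda_j\rho_q(R)^2\le\delta .$$
We call the answer *progress* if the first alternative holds, and *flat* otherwise.

If $\lambda\ge\lambda_0$ and $q$ has curvature at least $1/\lambda$, completing the square gives
$$\min(\ell+q)\ge F_q(z)-\tfrac\lambda2\rho_q(R)^2.\tag{1}$$

### 3.1 Construction of the Base Steps

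The routine $\mathrm{Descend}_0(q,x,\delta)$ is called a *base step*.

In case (b), it makes one proximal call:
$$z\in\arg\min_u\Big\{h(u)+\langle g'(x),u\rangle+q(u)+\tfrac{5L}2\|u-x\|^2\Big\}.$$
With $\zeta=5L(x-z)-g'(x)-\nabla q(z)$, it returns $(z,\ell,\frac L2\|z-x\|^2)$, where
$$\ell(u)=g(x)+\langle g'(x),u-x\rangle+h(z)+\langle\zeta,u-z\rangle .$$
Case (c) uses this step with $h=0$.

In case (a), the base step is Algorithm 1. We write $\ell_w(u)=F(w)+\langle F'(w),u-w\rangle$.

**Algorithm 1: Bundle step $(q,x,\delta)$.** Put $\beta=\delta/24$. Start with center $x$ and bundle $\{\ell_x\}$.

1. Let $m$ be $q$ plus the maximum of the bundle. If $\min m\ge F_q(x)-3\beta$, return $(x,\ell,4\beta)$, where $\ell$ is a convex combination of the bundle with $\min(\ell+q)=\min m$.
2. Otherwise, take $u$ on the segment from $x$ to $\arg\min m$ with $m(u)=F_q(x)-3\beta$.
3. If $F_q(u)<F_q(x)-\beta$, move the center to $u$ and reset the bundle to $\{\ell_u\}$. After the 24th move, return $(u,\ell_u,0)$. After any earlier move, go to 1.
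4. Otherwise, put $s=F(u)-F(x)-\beta$ and $\chi(t)=F(x+t(u-x))-F(x)-ts$. By bisection, find $0=t_0<t_1<\dots<t_N<1$ with
$$(k-1)\tau\beta/N<\chi(t_k)\le k\tau\beta/N\qquad(1\le k\le N).$$
Choose $w=x+t_k(u-x)$, $k\ge1$, with $\langle F'(w),u-x\rangle\ge s$. Add $\ell_w$ to the bundle and go to 1.

### 3.2 Nested Proximal Descent

**Algorithm 2: $\mathrm{Refine}_j(q,x,\delta,\sigma)$.** Repeat the following.

1. Compute $R=(z,\ell,e)=\mathrm{Descend}_j(q,x,\delta)$.
2. If the answer is flat and $\delta\le\sigma$, return $R$.
3. Multiply $\delta$ by $4/3$ after progress, and by $3/4$ after a flat answer. Set $x\leftarrow z$.

**Algorithm 3: $\mathrm{Descend}_j(q,\bar x,\delta)$ for $j\ge1$.** Put $\lambda=\lambda_{j-1}$ and
$$\tilde q=q+\frac\mu{2\lambda}\|\cdot-\bar x\|^2,\qquad q_y=\tilde q+\frac1{2\lambda}\|\cdot-y\|^2,\qquad E=F+\tilde q,\qquad E_y=F+q_y .$$
Let $\mathrm{Prox}(y,z)$ be the point of the record $\mathrm{Refine}_{j-1}(q_y,z,\delta,\mu\tau\delta)$. The resulting calls of $\mathrm{Descend}_{j-1}$ are the *children* of this call.

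*Exit rule.* As soon as a child returns a record that solves $(q,\bar x,\delta)$ at level $j$, stop and return that record.

1. Set $x=v=\bar x$.
2. Repeat: compute $(y,z)=\mathrm{Search}(x,\theta(v-x))$, then set
$$v\leftarrow(1-\theta)v+\theta y-\frac{y-z}{4\theta},\qquad x\leftarrow z .$$

**Algorithm 4: $\mathrm{Search}(x,p)$.** Define
$$y_t=x+tp,\qquad W(t,z)=E(x)+\kappa\delta-E_{y_t}(z),\qquad s(t,z)=\langle y_t-z,p\rangle/\lambda .$$
As soon as any call $z'=\mathrm{Prox}(y_{t'},\cdot)$ satisfies
$$W(t',z')+(1-\theta t')\,s(t',z')\ge0,\tag{2}$$
return $(y_{t'},z')$.

1. Set $t=0$ and $z=\mathrm{Prox}(x,x)$.
2. Repeat the following *round*.
   - Compute the *probe* $z^*=\mathrm{Prox}(y_{t+1/2},z)$.
   - If $W(t+\frac12,z^*)\ge\frac{17}{16}W(t,z)$, set $(t,z)\leftarrow(t+\frac12,z^*)$.
   - Otherwise, make $1/(8\kappa)=32B^2$ *short steps*. Each sets $t\leftarrow t+\kappa$ and then $z\leftarrow\mathrm{Prox}(y_t,z)$.

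**The complete method.** Given $\Lambda>0$ and $0<\sigma\le\Delta$, let $J\ge1$ be minimal with $\lambda_J\ge\Lambda$. Then
$$\mathrm{NPD}(\Lambda,\sigma)=\mathrm{Refine}_J(q_0,x^{(0)},\Delta,\sigma),\qquad q_0=\frac{\|\cdot-x^{(0)}\|^2}{2\lambda_J}.$$
Every base step of NPD has the same curvature,
$$\frac1{\lambda_J}+(1+\mu)\sum_{j<J}\frac1{\lambda_j}\in\Big[\frac1{\lambda_0},\frac2{\lambda_0}\Big].\tag{3}$$

## 4 Convergence Analysis

**Definition 4.1.** A record $(z,\ell,e)$ *excludes* a task $(q,x,\delta)$ if
$$\min(\ell+q)>F_q(x)+\tau\delta .$$
A *chain* is a sequence of base steps, in order of execution, in which the record of each member excludes the task of every later member.

In case (a), the *convex models* are the functions $\max_{i\in S}g_i$ for nonempty sets $S$, and we put $n=2^N$. In case (b), they are the functions $g_i+h_k$, and we put $n=N$. In either case there are at most $n$ models.

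**Lemma 4.2 (Base steps).** The proximal step solves its task at level 0, even if the $g_i$ are nonconvex. In case (a), so does the bundle step when its curvature lies in the interval (3). In cases (a) and (b), each such step has a convex model $P$ with
$$\ell\le P,\qquad P(z)+q(z)\le F_q(x)+\tau\delta .\tag{4}$$
Consequently, in these two cases every chain has at most $n$ members.

In Algorithm 2, a *turn* is a flat answer followed immediately by progress.

**Lemma 4.3 (Refinement).** Consider $\mathrm{Refine}_j(q,x,\delta,\sigma)$ with $\sigma\le\delta$ and curvature at least $1/\lambda_j$. Suppose its calls solve their tasks, and put $I=2+\log_{4/3}(\delta/\sigma)$. As long as $F_q$ has decreased by at most the initial $\delta$, the following hold.

1. The first answer is flat, and all thresholds lie in $(3\sigma/4,\delta]$.
2. There are $O(\delta/\sigma)$ calls, and at most $I$ consecutive answers have the same type.
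3. The flat record of a turn excludes every task issued after that turn.

The next lemma is the main step. It makes no convexity assumption on $F$.

**Lemma 4.4 (Almost all children are excluded).** Suppose the base steps solve their tasks. There is an absolute constant $C_0$ such that the following hold for every call $\mathrm{Descend}_j(q,\bar x,\delta)$ with $j\ge1$, where $U=C_0B\log^3B$.

1. The call terminates and solves its task.
2. Each child task $(q',x',\delta')$ satisfies
$$q'\ge q,\qquad F_{q'}(x')\le F_q(\bar x),\qquad \tfrac34\mu\tau\delta\le\delta'\le\delta .\tag{5}$$
3. There are at most $UB^7$ children. All but at most $U$ of them are excluded by the record of an earlier child.

**Theorem 4.5 (Acceleration or a long chain).** Suppose the base steps solve their tasks, and let $n\ge1$. If the first $k$ base steps of a call of $\mathrm{Descend}_J$ contain no chain of $n+1$ members, then
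$$k\le(2U)^JB^{7(n-1)} .$$

From now on, fix $\eta\in(0,1]$ and choose $B\ge32$ with $4C_0\log^3B\le B^\eta$.

In case (a), call $z$ *$(r,\epsilon)$-stationary* if some convex combination of gradients returned at points within distance $r$ of $z$ has norm at most $\epsilon$. This implies Goldstein stationarity whenever the returned gradients are Clarke subgradients.

**Theorem 4.6 (Arbitrary kinks).** Let Assumption 1(a) hold, let $\epsilon,r,D>0$, and write $\mathcal L(\sigma)=\log\big(2\Delta/\sigma+G^2/(L\sigma)\big)$.

1. With $\Lambda=9\Delta/\epsilon^2$ and $\sigma=\min\{\Delta,Lr^2\}$, NPD returns an $(r,\epsilon)$-stationary point. The number of oracle calls is at most
$$C_\eta^{2^N}\Big(1+\frac{\sqrt{L\Delta}}\epsilon\Big)^{1+\eta}\mathcal L(\sigma)^2 .$$
2. With $\Lambda=D^2/\epsilon$ and $\sigma=\min\{\Delta,Lr^2,\epsilon\}$, NPD returns $z$ such that
$$F(z)\le\min_{\|u-x^{(0)}\|\le D}\ \max_{i\in S}g_i(u)+\epsilon ,$$
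where $S$ is a nonempty set of pieces, each active somewhere within distance $r$ of $z$. The number of calls is at most $C_\eta^{2^N}(1+\sqrt{LD^2/\epsilon})^{1+\eta}\mathcal L(\sigma)^2$.

**Theorem 4.7 (Composite form).** Let Assumption 1(b) hold, and let $\epsilon,D>0$.

1. With $\Lambda=9\Delta/\epsilon^2$ and $\sigma=\min\{\Delta,\epsilon^2/L\}$, NPD finds $x$, $z$ and $\zeta\in\hat\partial h(z)$ with
$$\|g'(x)+\zeta\|\le\epsilon,\qquad\|x-z\|\le\epsilon/L .$$
If $N_1=1$, then $\operatorname{dist}(0,\hat\partial F(z))\le2\epsilon$. The number of calls is at most $C_\eta^N(1+\sqrt{L\Delta}/\epsilon)^{1+\eta}\log(2\Delta/\sigma)$.
2. With $\Lambda=D^2/\epsilon$ and $\sigma=\min\{\Delta,\epsilon\}$, NPD returns $z$ such that
$$F(z)\le\inf_{\|u-x^{(0)}\|\le D}(g_i+h_k)(u)+\epsilon .$$
Here $h_k$ is any piece of $h$ active at $z$, and $g_i$ is a piece of $g$ active at a point within distance $\sqrt{\epsilon/L}$ of $z$. The number of calls is at most $C_\eta^N(1+\sqrt{LD^2/\epsilon})^{1+\eta}\log(2\Delta/\sigma)$.

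**Theorem 4.8 (Nonconvex pieces).** Let Assumption 1(c) hold with $M>0$, and let $0<\epsilon\le L^2/M$. A deterministic method finds $x$ with $\|F'(x)\|\le\epsilon$ in at most
$$C_\eta^N\Big(1+\frac{\Delta\sqrt M}{\epsilon^{3/2}}\Big)\Big(\frac{L^2}{M\epsilon}\Big)^{(1+\eta)/4}$$
oracle calls. Here $N$ may be replaced by any known bound on the number of pieces that are active in a single ball of radius $\frac14\sqrt{\epsilon/M}$.

**Remark 4.9.** Some dependence on $N$ is necessary. Suppose an $L$-smooth function $f$ is queried at $x_1,\dots,x_k$. The answers are also valid for
$$\min_j\Big\{f(x_j)+\langle\nabla f(x_j),\cdot-x_j\rangle+\tfrac L2\|\cdot-x_j\|^2\Big\}\ge f .$$
A version of Theorem 4.7 uniform in $N$ would therefore apply to all smooth functions. Those require order $L\Delta/\epsilon^2$ calls (Carmon et al., 2020).

**Roadmap of the proof of Lemma 4.4.** All proofs are in Appendix A. The proof of Lemma 4.4 has four steps. Step 1 turns each proximal output into a quadratic test for exclusion. Step 2 shows that a rejected probe excludes the short steps that follow it. Step 3 shows that after $O(B\log B)$ momentum iterations every further child is excluded. Step 4 counts the remaining children.

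## 5 CONCLUSION

For a fixed number of smooth convex pieces, Nesterov's complexity exponent survives arbitrary kinks, up to an arbitrarily small loss, even when the pieces are hidden. The constants are very large, and we make no claim of practical efficiency. We do not know whether the loss $\eta$ or the doubly exponential constant in Theorem 4.6 can be removed.

We also leave open whether Theorem 4.8 extends to a fixed number of convex kinks. With an unrestricted number of convex constraints, Hamaguchi et al. (2026) show that deterministic first-order methods need order $\epsilon^{-2}$ calls.

## A Proofs

### A.1 Proof of Lemma 4.2

**The proximal step.** Let $g_i$ be the piece used by the oracle at $x$. Let $h_k$ be active at $z$, and put $P=g_i+h_k$. Smoothness of $g_i$ gives
$$F(z)\le P(z)\le\ell(z)+e,$$
so the output is a record. Comparing $z$ with $x$ in the proximal problem gives
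$$F_q(z)\le P(z)+q(z)\le F_q(x)-2L\|z-x\|^2 .$$
Since $\nabla(\ell+q)(z)=5L(x-z)$,
$$\lambda_0\rho_q(R)^2=(25\tau+1)L\|z-x\|^2\le F_q(x)-F_q(z).$$
Thus the task is solved. Convexity has not been used.

Fermat's rule gives $\zeta\in\hat\partial h(z)$. Since $h_k\ge h$ with equality at $z$, the point $z$ also solves the proximal problem with $h_k$ in place of $h$. Hence $\zeta\in\partial h_k(z)$. If $g_i$ is convex, it follows that $\ell\le P$, which proves (4).

**The bundle step.** Fix a center $x$. We show inductively that every $\ell_w$ in the bundle satisfies
$$\ell_w(x)\le F(x)+\tau\beta,\qquad\|w-x\|^2\le8\lambda_0\beta,\tag{6}$$
and that the members of the bundle come from distinct pieces. This holds for the initial bundle.

In line 2, the point $u$ exists because $m(x)\ge F_q(x)$. It minimizes $m$ on the segment $[x,u]$. Strong convexity and (6) give
$$\frac{\|u-x\|^2}{2\lambda_0}\le m(x)-m(u)\le4\beta .$$

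In line 4, $\chi$ is continuous, $\chi(0)=0$ and $\chi(1)=\beta$. To find $t_k$, bisect $[t_{k-1},1]$, keeping the left value at or below the target interval and the right value above it. Continuity forces a midpoint into the target interval.

Two of the $N+1$ points $t_0,\dots,t_N$ use the same piece, and $\chi$ is strictly larger at the later one. By convexity of that piece, the later point $w$ satisfies $\langle F'(w),u-x\rangle>s$. So the required choice exists. For any such choice,
$$\ell_w(x)\le F(x)+\chi(t_k)\le F(x)+\tau\beta,\qquad \ell_w(u)\ge F(x)+s=F(u)-\beta .$$
This preserves (6). Since the center did not move,
$$\ell_w(u)+q(u)\ge F_q(x)-2\beta=m(u)+\beta .$$
If an earlier member $\ell_{w'}$ came from the same piece $g_i$, then
$$\ell_w(u)\le g_i(u)\le\ell_{w'}(u)+\tfrac L2\|u-w'\|^2\le\ell_{w'}(u)+16\tau\beta .$$
This is a contradiction because $16\tau<1$. So line 4 is executed fewer than $N$ times for each center.

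After 24 moves the answer is progress, and (4) holds with $P$ equal to the piece used at $u$.

Suppose instead that line 1 returns. The combination $\ell$ exists by the optimality condition for $m$. Let $a\le2/\lambda_0$ be the curvature and $b=\nabla(\ell+q)(x)$. Then
$$\ell(x)-\frac{\|b\|^2}{2a}\ge F(x)-3\beta .$$
With (6), this gives $F(x)-\ell(x)\le3\beta$ and $\lambda_0\|b\|^2\le16\beta$. Hence the output is a record and $\lambda_0\rho_q^2\le24\beta=\delta$. Let $P$ be the maximum of the pieces in the bundle. Then $\ell\le P$, and (6) with smoothness gives $P(x)\le F(x)+5\tau\beta$. Moves only decrease $F_q$, so (4) follows.

For later use, suppose $\delta\le\Delta$ and the task has value at most $F(x^{(0)})$. Then $\chi$ is $(2G\|u-x\|+\beta)$-Lipschitz, so the number of oracle calls in the bundle step is
$$O\Big(N^2\log\Big[\frac N\tau\Big(2+\frac G{\sqrt{L\delta}}\Big)\Big]\Big).\tag{7}$$

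**Chains.** Suppose two members of a chain had the same model $P$. Let $\ell'$ belong to the earlier one. At the later step,
$$F_q(x)+\tau\delta<\ell'(z)+q(z)\le P(z)+q(z),$$
contrary to (4). ∎

### A.2 Proof of Lemma 4.3

Progress at the initial threshold would decrease $F_q$ by more than that threshold. Hence the thresholds stay on the grid $\delta(3/4)^k$ within $(3\sigma/4,\delta]$, which has at most $I$ points. There are at most $4\delta/(3\sigma)$ progress answers, and flat answers outnumber them by at most $I$. This proves parts 1 and 2.

Let a flat record $(z,\ell,e)$ at threshold $\delta'$ begin a turn. By (1), $\min(\ell+q)\ge F_q(z)-\delta'/2$. The next answer decreases $F_q$ by more than $3\delta'/4$ and restores the threshold to $\delta'$. So the following task $(q,x'',\delta'')$ satisfies
$$\min(\ell+q)-F_q(x'')>\delta''/4 .$$
A flat answer preserves this inequality. A progress answer increases the left side by more than $\delta''$ and the right side by $\delta''/12$. Since $\tau<1/4$, part 3 follows. ∎

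### A.3 Proof of Lemma 4.4

We use induction on $j$, so the children solve their tasks. Measure function values in units of $\delta$ and lengths in units of $\sqrt{\lambda_{j-1}\delta}$, and subtract a constant from $F$. We may then assume
$$\delta=\lambda_{j-1}=1,\qquad\lambda_j=B^2,\qquad\lambda_0\le1,\qquad F_q(\bar x)=0 .$$

Until the exit rule applies, $\bar x$ and every point $z$ returned by a child satisfy
$$E_y(z)\ge E(z)\ge F_q(z)\ge-1\quad\text{for every }y.\tag{8}$$
The *start value* of $\mathrm{Prox}(y,z)$ is $E_y(z)$. Steps 2 and 3 show, in order of execution, that every start value is at most $0$. By (8), Lemma 4.3 then applies to each Prox call, and (5) follows.

**Step 1: proximal outputs.** Suppose a Prox call at $y$, with start value at most $0$, ends with $R=(z,\ell,e)$ and does not trigger the exit rule. Put $\gamma=y-z$ and $m=E_y(z)$. We have $\rho_{q_y}(R)^2\le\mu\tau$.

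From $E(z)\le0$ and (8) we get $\mu\|z-\bar x\|\le\sqrt{2\mu}<6\theta$. Since the exit test failed,
$$8\theta=\frac1B<\rho_q(R)\le\rho_{q_y}(R)+\|\gamma\|+\mu\|z-\bar x\|\le\|\gamma\|+7\theta .$$
Therefore
$$\|\gamma\|^2>\theta^2=64\tau .\tag{9}$$

We claim that, for every $y'$,
$$\min(\ell+q_{y'})\ge Q(y'):=m-\tau+\langle\gamma,y'-y\rangle+2\theta^2\|y'-y\|^2 .\tag{10}$$
Let $b=\nabla(\ell+q_y)(z)$, so that $\nabla(\ell+\tilde q)(z)=b+\gamma$. The residual bound gives $e+\|b\|^2/\mu\le\tau$. With $a_1=u-z$,
$$\begin{aligned}\ell(u)+\tilde q(u)&\ge E(z)-e+\langle b+\gamma,a_1\rangle+\tfrac\mu2\|a_1\|^2\\&\ge E(z)-\tau+\langle\gamma,a_1\rangle+\tfrac\mu4\|a_1\|^2 .\end{aligned}$$
With $a_2=y'-y$,
$$\tfrac12\|u-y'\|^2=\tfrac12\|\gamma\|^2-\langle\gamma,a_1-a_2\rangle+\tfrac12\|a_1-a_2\|^2 .$$
Add these two relations and use $\frac\mu4\|a_1\|^2+\frac12\|a_1-a_2\|^2\ge\frac\mu8\|a_2\|^2$. This proves (10).

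Within a Prox call, task values do not increase and thresholds are at most $1$. We thus obtain the following test.

> **Exclusion test.** If a later Prox call at $y'$ has start value $V$ and $Q(y')>V+\tau$, then $R$ excludes every child in that call.

**Step 2: the search.** Suppose Search begins with
$$E(x)+2\|p\|^2\le0 .\tag{11}$$
By (8), $\|p\|^2\le\frac12$ and every $W(t,z)$ is at most $2$. The first Prox call has start value $E(x)$ and gives $W\ge\kappa$.

We show by induction that after $k$ completed rounds,
$$t\le k/2,\qquad W(t,z)\ge\kappa(17/16)^k .$$
These inequalities imply $k\le17\log(512B^2)\le8B-1$, since $B\ge32$. Thus every parameter $t'$ used in the next round satisfies $1-\theta t'\in[\frac12,1]$.

The current pair fails (2) and has $W>0$, so $s(t,z)<-W(t,z)$. For $r\ge0$,
$$W(t+r,z)=W(t,z)-r\,s(t,z)-\tfrac{r^2}2\|p\|^2\ge(1+r)W(t,z)-\tfrac{r^2}2\|p\|^2 .\tag{12}$$
For $r=\kappa$, the right side is at least $(1+\kappa/2)W(t,z)$. A Prox call can only increase $W$. So $1/(8\kappa)$ short steps multiply $W$ by at least $17/16$. An adopted probe does the same by definition, which completes the induction.

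Search therefore begins $O(\log B)$ rounds. Using (12) also with $r=\frac12$, we see that each of its Prox calls is at a point $y_t$, with start value $V$, such that
$$0\le\theta t\le\tfrac12,\qquad V\le E(x)+\tfrac18\|p\|^2\le0 .\tag{13}$$

Now consider a round whose probe is rejected. Let $(t,z)$ be the pair at its beginning, and put
$$W=W(t,z),\quad W^*=W(t+\tfrac12,z^*),\quad s^*=s(t+\tfrac12,z^*),\quad\omega=1-\theta(t+\tfrac12).$$
Then $W^*<\frac{17}{16}W$. Failure of (2) gives $s^*<-W^*/\omega$. Let $Q^*$ be the probe's quadratic from (10). For $0\le r\le\frac18$,
$$\begin{aligned}E(x)+\kappa-Q^*(y_{t+r})&\le\tau+W^*+(\tfrac12-r)s^*\\&\le\tau+\Big(1-\frac{1/2-r}\omega\Big)W^*\le\tau+\tfrac{85}{128}W .\end{aligned}$$
The last inequality holds because the coefficient of $W^*$ lies in $[0,\frac58]$.

Each short step in this round has start value $V\le E(x)+\kappa-W$. Hence
$$Q^*(y_{t+r})-V\ge\tfrac{43}{128}\kappa-\tau>\tau .$$
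By the exclusion test, the probe's record excludes every child in these short steps.

**Step 3: the momentum iterations.** Let $x_k,v_k$ be the iterates of Algorithm 3, with $x_0=v_0=\bar x$, and put $p_k=\theta(v_k-x_k)$. Let $(y,z)$ be the output of the search at iteration $k$, with $\gamma,m,Q$ as in Step 1. Put
$$w=\theta(v_k-y)=(1-\theta t)p_k .$$
Condition (2) says
$$m-\langle\gamma,w\rangle\le E(x_k)+\kappa .\tag{14}$$
Also, $E(x_{k+1})=m-\frac12\|\gamma\|^2$.

*Energy.* Let $c=(\frac14-\theta)/(1-\theta)\in(0,\frac14]$ and $H_k=E(x_k)+\|p_k\|^2/(2c)$. The update gives $p_{k+1}=(1-\theta)(w-c\gamma)$. Using $\|w\|\le\|p_k\|$, (14) and (9),
$$H_{k+1}\le m-\langle\gamma,w\rangle+\frac{\|w\|^2}{2c}-\tfrac38\|\gamma\|^2\le H_k-8\tau .$$
Since $H_0=0$, this proves (11) at every iteration. Since $H_k\ge-1$, at most $1/(8\tau)=O(B^2)$ iterations can be completed. Each iteration is finite, so the exit rule eventually applies.

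*Estimate sequence.* Define
$$\phi_0=-1+2\theta^2\|\cdot-\bar x\|^2,\qquad\phi_{k+1}=(1-\theta)\phi_k+\theta Q .$$
Completing the square shows inductively that $\phi_k=\phi_k^*+2\theta^2\|\cdot-v_k\|^2$, where
$$\phi_{k+1}^*=(1-\theta)\phi_k^*+\theta(m-\tau)+(1-\theta)\langle\gamma,w\rangle+2\theta(1-\theta)\|w\|^2-\tfrac18\|\gamma\|^2 .$$
Put $\Gamma_k=E(x_k)-\phi_k^*$, so $\Gamma_0=1$. By (14) and (9),
$$\Gamma_{k+1}\le(1-\theta)\big(m-\langle\gamma,w\rangle-\phi_k^*\big)+\theta\tau-\tfrac38\|\gamma\|^2\le(1-\theta)\Gamma_k-7\tau .$$
Therefore $\Gamma_k\le-6\tau$ for all $k\ge k_1:=\lceil\theta^{-1}\log(1/\tau)\rceil$.

Consider any call $\mathrm{Prox}(y_t,z')$ in an iteration $k\ge k_1$, with start value $V$. By (13),
$$\phi_k(y_t)=\phi_k^*+2(1-\theta t)^2\|p_k\|^2\ge E(x_k)+6\tau+\tfrac12\|p_k\|^2\ge V+6\tau .$$
On the other hand, (8) gives
$$V\ge-1+\tfrac\mu2\|z'-\bar x\|^2+\tfrac12\|z'-y_t\|^2\ge-1+\tfrac\mu4\|y_t-\bar x\|^2\ge\phi_0(y_t).$$
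The function $\phi_k$ is a convex combination of $\phi_0$ and earlier quadratics $Q$. So one of those quadratics satisfies $Q(y_t)\ge V+6\tau$. Its record excludes every child in this Prox call.

**Step 4: counting.** There are $O(B^2)$ searches, each with $O(B^2\log B)$ Prox calls. By Lemma 4.3, each Prox call has $O(1/(\mu\tau))=O(B^4)$ children. The total is $O(B^8\log B)$.

A child that is not excluded by an earlier child must meet three conditions.

- It belongs to one of the first $k_1=O(B\log B)$ searches, by Step 3.
- It belongs to that search's initial Prox call or to one of its $O(\log B)$ probes, by Step 2.
- It is among the first $I+1=O(\log B)$ children of that Prox call, by Lemma 4.3.

There are $O(B\log^3B)$ such children. ∎

### A.4 Proof of Theorem 4.5

By (5), a record that excludes a task also excludes all its descendants. Every record returned by a call was produced by a base step within that call.

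Mark a call if the record of an earlier sibling excludes it. Suppose the path from the root to one of the first $k$ base steps contains $n$ marked calls. Going down this path, list the base steps that produced the $n$ excluding records, and append the final base step.

The $i$-th listed step precedes the $i$-th marked call, and all later listed steps lie within that call. The list is therefore a chain of $n+1$ members among the first $k$ base steps, which is a contradiction.

Each such path thus contains at most $n-1$ marked calls. By Lemma 4.4,
$$k\le\sum_{i=0}^{\min\{n-1,J\}}\binom Ji(UB^7)^iU^{J-i}\le(2U)^JB^{7(n-1)} .$$
∎

### A.5 Proofs of Theorems 4.6 and 4.7

**Cost.** Put $K=1+\sqrt{L\Lambda}$. Since $\lambda_0=1/(4096B^2L)$, minimality of $J$ gives $B^J\le64B^2K$. By the choice of $B$,
$$J(2U)^J\le(4U)^J\le B^{(1+\eta)J}\le C_\eta K^{1+\eta}.\tag{15}$$

Lemma 4.3 applies to the outermost Refine, because $F_{q_0}\ge F(x^{(0)})-\Delta$. The base steps that produced the flat records of its turns form a chain. By Lemma 4.2 there are at most $n$ turns, so it makes $O(n\log(2\Delta/\sigma))$ calls of $\mathrm{Descend}_J$. By Theorem 4.5, each contains at most $(2U)^JB^{7(n-1)}$ base steps.

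In case (b), a base step costs $O(1)$ oracle calls, which gives the stated bounds.

In case (a), (5) shows that every base task has value at most $F(x^{(0)})$ and threshold between $\frac34\sigma(\frac34\mu\tau)^J$ and $\Delta$. By (7), it costs at most $C_\eta N^3J\,\mathcal L(\sigma)$ calls. Combining this with (15) gives the stated bounds.

**Accuracy.** The output $R=(z,\ell,e)$ satisfies $\lambda_J\rho_{q_0}(R)^2\le\sigma$ and $q_0(z)\le\Delta$. Hence
$$e\le\frac\sigma2,\qquad\|\nabla\ell\|\le\sqrt{\frac\sigma{\lambda_J}}+\sqrt{\frac{2\Delta}{\lambda_J}}\le3\sqrt{\frac\Delta\Lambda}.$$
Let $P$ be its convex model. By (1) and (4),
$$F(z)\le P(u)+\frac{\|u-x^{(0)}\|^2}{2\Lambda}+\frac\sigma2\qquad\text{for all }u .$$

In case (a), $\ell$ is a convex combination of functions $\ell_w$. By (6), or trivially if the record is $(z,\ell_z,0)$, these satisfy $\|w-z\|^2\le2\lambda_0e\le\sigma/L\le r^2$. The model $P$ is the maximum of the pieces used at these points.

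In case (b), $\nabla\ell=g'(x)+\zeta$ and $\|x-z\|^2=2e/L\le\sigma/L$, where $x$ is the start of the base step that produced $R$. If $N_1=1$, then $\nabla g(z)+\zeta\in\hat\partial F(z)$, and this vector is within $L\|x-z\|$ of $\nabla\ell$.

Substituting the stated values of $\Lambda$ and $\sigma$ proves both theorems. ∎

### A.6 Proof of Theorem 4.8

Put
$$\varrho=\tfrac14\sqrt{\epsilon/M},\qquad\alpha=4M\varrho=\sqrt{M\epsilon}\le L,\qquad\delta=\frac{\alpha\varrho^2}2=\frac{\epsilon^{3/2}}{32\sqrt M}.$$

The method works in epochs. An epoch starting at $x$ applies $\mathrm{Descend}_J(0,x,\delta)$ to
$$\hat F=F+\tfrac\alpha2\|\cdot-x\|^2 .$$
It uses the proximal base step with $h=0$ and smoothness constant $2L$, and the least $J\ge1$ with $\lambda_J\ge1/\alpha$.

If an evaluated point has $F<F(x)-\delta$, a new epoch starts there. Until this happens, (5) shows that every start point of a base step has $\hat F\le F(x)$. All these points therefore lie within distance $\varrho$ of $x$. We let the call run for at most $\lfloor(2U)^JB^{7(N-1)}\rfloor+1$ base steps. If no new epoch has started by then, there are two possibilities.

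*The call returns.* Its answer is flat. So the start point $x'$ of the corresponding base step satisfies $\|\hat F'(x')\|^2\le\alpha\delta=\epsilon^2/32$. Then
$$\|F'(x')\|\le\epsilon/\sqrt{32}+\alpha\varrho<\epsilon,$$
and we output $x'$.

*The call has not returned.* Theorem 4.5 gives a chain of $N+1$ base steps. It can be found from the stored records and tasks without further oracle calls. Two of its start points, $x'$ and a later $x''$, use the same piece $g_i$. Evaluating the exclusion inequality at $x''$ gives
$$\hat F(x')+\langle\hat F'(x'),x''-x'\rangle>\hat F(x'').$$
Thus $x'\ne x''$. For the unit vector $\nu$ along $x''-x'$, some point $u$ of the segment satisfies $\nu^\top\nabla^2g_i(u)\nu<-\alpha$. Consequently
$$\nu^\top\nabla^2g_i(x')\nu<-\alpha+2M\varrho=-\alpha/2 .$$
Since $F\le g_i$, one choice of sign gives
$$F(x'\pm4\varrho\nu)\le F(x')-4\alpha\varrho^2+\tfrac M6(4\varrho)^3=F(x')-\tfrac43\alpha\varrho^2<F(x)-\delta .$$
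Trying both signs for every pair of distinct start points in the chain takes $O(N^2)$ calls and starts a new epoch.

There are at most $1+\Delta/\delta$ epochs. By (15), each costs at most $C_\eta^N(L/\alpha)^{(1+\eta)/2}$ calls, which gives the stated bound. The pigeonhole argument involved only points in one ball of radius $\varrho$, which proves the last assertion. ∎
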